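# The Cost of Prescribed Coefficients in Fixed-Point Subgradient Splitting with Cutter Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a composite Lipschitz convex function over split fixed-point constraints given by cutters. We consider deterministic methods that choose their scalar coefficients at most $m$ times, each time using everything observed so far. With the Lipschitz constant and the initial distance to a solution normalized to one, we show that the worst-case number of oracle calls needed for objective excess $\varepsilon$ and residual $\delta$ has order
$$\frac1{\varepsilon^2}+\frac1{\delta^2}+\frac1{\varepsilon\delta^2\sqrt m},$$
up to a squared logarithm in the last term. The worst case ranges over all dimensions and all sizes of the bounding set. The last term already arises for a known linear objective and one smooth cutter. Consequently, Nimana's fixed-point subgradient splitting method, with a suitable constant step size and selection of the best iterate, is nearly optimal among methods with prescribed coefficients. For $\delta=\varepsilon$, improving its $O(\varepsilon^{-3})$ calls to $O(\varepsilon^{-2})$ requires choosing the coefficients nearly $\varepsilon^{-2}$ times.

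**Keywords:** convex optimization; cutter; fixed point; lower bound; subgradient method

**AMS Subject Classification:** 47J25; 65K05; 68Q17; 90C25; 90C60

## 1. Introduction

Many selection problems ask for the best point of a set that is known only through an operator. The least-squares solutions of a linear system are the fixed points of the Landweber operator. The solutions of a convex inequality are the fixed points of a subgradient projection. Both operators are cutters. Nimana [1] allowed such constraints in two spaces at once and considered the problem
$$\text{minimize } f(x)+h(Ax)\quad\text{subject to } x\in X\cap\operatorname{Fix}T,\ \ Ax\in\operatorname{Fix}S. \tag{1}$$

The fixed-point subgradient splitting method (FSSM) of [1] generates pairs $(x_k,y_k)$. Its convergence theorem states that the lower limit of $f(Ty_k)+h(SAx_k)$ does not exceed the optimal value. Remark 2 of [1] observes that these values may fall below the optimum, because the iterates need not be feasible. This leads us to ask how soon one iterate is both nearly feasible and nearly optimal, and whether a modified scheme could find such an iterate sooner.

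FSSM descends from the hybrid steepest descent method of Yamada [2] and Yamada and Ogura [3]. For a related method with cutter constraints and constant step size $\alpha$, Iiduka [4] bounded the lower limits of the residual and of the objective excess by $O(\sqrt\alpha)$, under boundedness assumptions. When the operator is a proximal gradient map, Merchav and Sabach [5] obtained inner and outer rates $O(k^{-a})$ and $O(k^{a-1})$ for $1/2<a<1$. In these schemes the weight of the objective step is prescribed. Polyak's switching rule [6] instead tests feasibility at every step. For cutters it gives the order $\varepsilon^{-2}+\delta^{-2}$, which matches the classical lower bound of Nemirovsky and Yudin [7].

In standard problem classes with known parameters, prescribing the coefficients costs nothing in the worst case. This holds for smooth and for Lipschitz convex minimization (see Drori and Taylor [8]), and for fixed points of nonexpansive operators (see Park and Ryu [9]). The closest lower bounds for prescribed coefficients that we know are those of Arjevani and Shamir [10]. They show that acceleration is lost when the strong convexity parameter is withheld.

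The aim of this paper is to show that, for (1), prescribed coefficients have a polynomial cost even when all parameters are known, and that this cost disappears only slowly as adaptivity is allowed. A method works in *stages*. Between stages it may perform any deterministic computation. Within a stage it combines oracle answers with scalar coefficients fixed at the start of that stage. Let $N_m(\varepsilon,\delta)$ be the number of calls needed with $m$ stages for normalized Lipschitz objectives and cutter constraints, uniformly in the dimension and in $X$. For $\varepsilon,\delta\le1/2$ and $B:=1/(\varepsilon\delta^2\sqrt m)$, we prove
$$c\left(\frac1{\varepsilon^2}+\frac1{\delta^2}+\frac{B}{\log^2(2+B)}\right)\le N_m(\varepsilon,\delta)\le C\left(\frac1{\varepsilon^2}+\frac1{\delta^2}+B\right), \tag{2}$$
where $c,C>0$ are absolute constants.

The lower bound allows coefficients of any sign and size, unlimited memory, and any deterministic output rule. Calls within a stage may depend on one another, so stages are more powerful than the rounds of parallel oracle complexity [11].

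Section 2 collects the facts about cutters that we need. Section 3 defines the model and proves the upper bound. Section 4 constructs the hard instances. Section 5 derives (2) and its consequences, and Section 6 concludes.

## 2. Preliminaries

An operator $T:\mathbb R^n\to\mathbb R^n$ with $\operatorname{Fix}T:=\{x:Tx=x\}\ne\emptyset$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x\in\mathbb R^n$ and $z\in\operatorname{Fix}T$. It is a *cutter* if
$$\langle x-Tx,\,Tx-z\rangle\ge0$$
for all such $x$ and $z$. We write $P_X$ for the projection onto $X$, $f'(x)$ for a selected subgradient, $\mathrm{Id}$ for the identity, and $\mathbf 1$ for the vector of ones.

The first fact follows by expanding squares; see [12, Section 2.1].

**Fact 1.** *A cutter satisfies $\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2$ for $z\in\operatorname{Fix}T$. If $T$ is quasi-nonexpansive, then $(\mathrm{Id}+T)/2$ is a cutter with the same fixed points.*

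The second fact turns finitely many oracle answers into an operator.

**Fact 2.** *Let $u_1,\dots,u_N\in\mathbb R^n$ be distinct and let $z\in\mathbb R^n$. Suppose that nonzero vectors $r_k$ satisfy $\langle r_k,u_k-r_k-z\rangle\ge0$. Then there is a $C^\infty$ cutter $T$ with $\operatorname{Fix}T=\{z\}$ and $Tu_k=u_k-r_k$ for all $k$.*

**Proof.** We have $\langle r_k,u_k-z\rangle\ge\|r_k\|^2>0$. Choose disjoint closed balls centered at the points $u_k$, with $\langle r_k,x-z\rangle>0$ on the $k$th ball. Let $\chi_k:\mathbb R^n\to[0,1]$ be smooth and supported in that ball, with $\chi_k(u_k)=1$. Put
$$Q(x):=\sum_k\chi_k(x)\left(\mathrm{Id}-\frac{r_kr_k^\top}{\langle r_k,u_k-z\rangle}\right),\qquad Tx:=z+Q(x)(x-z).$$
Then $Tu_k=u_k-r_k$. The matrix $Q(x)$ is symmetric with spectrum in $[0,1]$, so $\langle x-Tx,Tx-z\rangle\ge0$. Outside the balls, $Tx=z$. On the $k$th ball,
$$\langle x-Tx,x-z\rangle\ge\frac{\langle r_k,x-z\rangle^2}{\langle r_k,u_k-z\rangle}>0.$$
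Hence $\operatorname{Fix}T=\{z\}$. $\square$

## 3. Method and its Convergence

We work with the following quantitative version of (1).

**Problem 1.** *Solve (1) under these assumptions:*

- *(A1) $A\in\mathbb R^{s\times n}$ is nonzero.*
- *(A2) $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^s\to\mathbb R$ are convex, with Lipschitz constants satisfying $L_f+\|A\|L_h\le1$.*
- *(A3) $T:\mathbb R^n\to\mathbb R^n$ and $S:\mathbb R^s\to\mathbb R^s$ are cutters.*
- *(A4) $X$ is closed, convex and bounded, and contains the starting point $0$.*
- *(A5) There is a solution $x^*$ with $\|x^*\|\le1$.*

A general Lipschitz bound $G$ and distance bound $R$ are handled by replacing $(\varepsilon,\delta)$ with $(\varepsilon/(GR),\delta/R)$. By Fact 1, a quasi-nonexpansive $T$ can be replaced by $(\mathrm{Id}+T)/2$ without changing the feasible set.

Write $\varphi:=f+h\circ A$ and $F^*:=\varphi(x^*)$, and set
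$$F(x,y):=f(Ty)+h(SAx),\qquad \rho(x,y):=\max\left\{\|Ty-y\|,\frac{\|SAx-Ax\|}{\|A\|}\right\}.$$
The quantity $F$ is the one used in [1]. Throughout, $\varepsilon,\delta\in(0,1/2]$. A pair $(x,y)\in X\times\mathbb R^n$ is an *$(\varepsilon,\delta)$-solution* if
$$\|x-y\|\le\delta,\qquad\rho(x,y)\le\delta,\qquad F(x,y)\le F^*+\varepsilon.$$

**Definition 1.** An *$m$-stage method* is a deterministic method that knows $A,\varepsilon,\delta$ and accesses the other data by calls to $T,S,P_X,f',h'$. A subgradient call also reveals the function value. There are at most $m$ stages.

At the start of a stage, the method uses all previous information in an arbitrary way to fix a finite list of calls. The argument of each call is a fixed vector plus a linear combination, with fixed scalar coefficients, of the vectors returned earlier in that stage. Multiplications by $A$ and $A^\top$ may be inserted in the list free of charge. After the last stage, the method returns a pair that may depend arbitrarily on all information received.

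We denote by $N_m(\varepsilon,\delta)$ the least number of calls with which some $m$-stage method returns an $(\varepsilon,\delta)$-solution of every instance of Problem 1, in every dimension.

Fix $\gamma:=1/(2\|A\|^2)$. An *FSSM step* of size $\alpha\ge0$ from $x\in X$ computes
$$y:=x+A^\top\big(\gamma(SAx-Ax)-\alpha h'(SAx)\big),\qquad x^+:=P_X\big(Ty-\alpha f'(Ty)\big). \tag{3}$$
It uses five calls. We call the step *successful* if $(x,y)$ is an $(\varepsilon,\delta)$-solution.

**Remark 1.** Any fixed number of FSSM steps, with any prescribed $\gamma$ and step sizes, forms a single stage. This remains true after adding prescribed inertia, anchoring, relaxation, averaging or restarts, or after running several such schemes side by side. Choosing the best iterate at the end needs no further stage.

For a radius $\Delta\in[\delta,1]$, define
$$\alpha_\Delta:=\min\left\{\frac\varepsilon2,\frac{\delta^2}{40\Delta}\right\},\qquad \mu_\Delta:=\min\left\{\varepsilon\alpha_\Delta,\frac{\delta^2}4\right\}.$$
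A smaller radius permits a longer step. The following method uses its stages to check that the iterates stay within that radius.

> **Algorithm 1: Staged FSSM.**
>
> **Initialization:** Choose $\Delta\in[\delta,1]$. Put $K:=\lceil\Delta^2/(4\mu_\Delta)\rceil$ and $\bar x_1:=0$.
>
> **Iterative Step:** For $i=1,\dots,\lfloor4/\Delta^2\rfloor+1$:
>
> (a) Take $K$ steps of size $0$ from $\bar x_i$. If all have $\rho>\delta$, let $\bar x_{i+1}$ be the final point and skip (b). Otherwise let $x'$ be the starting point of the first step with $\rho\le\delta$.
>
> (b) Take $K$ steps of size $\alpha_\Delta$ from $x'$. If all iterates stay within distance $\Delta$ of $x'$, let $\bar x_{i+1}$ be the final point. Otherwise let $\bar x_{i+1}:=(x'+x'')/2$, where $x''$ is the first iterate farther away.
>
> **Output:** Among all computed pairs with $\rho\le\delta$, return one with the least value of $F$.

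We begin with a variant of Lemma 1 of [1].

**Lemma 1.** *For the step (3), with $\rho=\rho(x,y)$ and $F=F(x,y)$, we have*
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac12\rho^2-2\alpha(F-F^*)+2\alpha^2, \tag{4}$$
$$\|y-x\|\le\tfrac12\rho+\alpha,\qquad |F-\varphi(x)|\le\tfrac32\rho+\alpha. \tag{5}$$

**Proof.** Put $d:=SAx-Ax$ and $\eta:=h'(SAx)$. The cutter property, convexity, and $\|A\|^2\le1/\gamma$ give, respectively,
$$\langle Ax-Ax^*,d\rangle\le-\|d\|^2,$$
$$\langle Ax-Ax^*,\eta\rangle\ge h(SAx)-h(Ax^*)-\langle d,\eta\rangle,$$
$$\|y-x\|^2\le\gamma\|d\|^2-2\alpha\langle d,\eta\rangle+\alpha^2\|\eta\|^2/\gamma.$$
Expanding $\|y-x^*\|^2$, we obtain
$$\|y-x^*\|^2\le\|x-x^*\|^2-\gamma\|d\|^2-2\alpha\big(h(SAx)-h(Ax^*)\big)+2\alpha^2\|A\|^2L_h^2.$$
Fact 1, the nonexpansiveness of $P_X$ and the convexity of $f$ yield
$$\|x^+-x^*\|^2\le\|y-x^*\|^2-\|Ty-y\|^2-2\alpha\big(f(Ty)-f(x^*)\big)+\alpha^2L_f^2.$$
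Adding these proves (4). The first inequality in (5) follows from (3). The second follows from $|F-\varphi(x)|\le L_f\|Ty-x\|+L_h\|d\|$. $\square$

Since $\alpha_\Delta\le\delta/40$, inequality (5) shows that a step of size $0$ or $\alpha_\Delta$ is successful as soon as $\rho\le\delta$ and $F\le F^*+\varepsilon$. The output rule therefore works whenever some step is successful.

**Lemma 2.** *If $\varphi(x)\ge F^*-3\Delta$ and the step of size $\alpha_\Delta$ from $x$ is unsuccessful, then $\|x^+-x^*\|^2\le\|x-x^*\|^2-\mu_\Delta$.*

**Proof.** Write $\alpha=\alpha_\Delta$. If $\rho\le\delta$, then $F>F^*+\varepsilon$, and (4) gives a decrease of at least $2\alpha\varepsilon-2\alpha^2\ge\alpha\varepsilon$. If $\rho>\delta$, then (4) and (5) give a decrease of at least
$$\tfrac12\rho^2-6\alpha\Delta-3\alpha\rho-4\alpha^2\ge\left(\tfrac12-\tfrac6{40}-\tfrac3{40}-\tfrac1{400}\right)\rho^2\ge\tfrac14\delta^2.\qquad\square$$

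**Theorem 1.** *For every instance of Problem 1, the following hold.*

*(i) FSSM started at $0$ with constant step size $\min\{\varepsilon/2,\delta^2/40\}$ makes a successful step within $1+\max\{2/\varepsilon^2,\,40/(\varepsilon\delta^2)\}$ steps.*

*(ii) Algorithm 1 returns an $(\varepsilon,\delta)$-solution. It uses at most $10/\Delta^2$ stages, and its number of steps is at most*
$$5\max\left\{\frac2{\varepsilon^2},\frac4{\delta^2},\frac{40\Delta}{\varepsilon\delta^2}\right\}.$$

**Proof.** (i) Take $\Delta=1$. While $\|x-x^*\|\le1$, we have $\varphi(x)\ge F^*-1$. By induction and Lemma 2, every step before the first successful one decreases $\|x-x^*\|^2$ by at least $\mu_1=\varepsilon\alpha_1$. There are at most $1/\mu_1$ such steps.

(ii) Suppose that no step is successful. We claim that
$$\|\bar x_{i+1}-x^*\|^2\le\|\bar x_i-x^*\|^2-\Delta^2/4. \tag{6}$$
If (b) is skipped, this follows from (4), because $K\delta^2/2\ge\Delta^2/4$.

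Otherwise, (4) gives $\|x'-x^*\|\le\|\bar x_i-x^*\|$. The step of size $0$ from $x'$ has $\rho\le\delta$ and is unsuccessful, so (5) gives $\varphi(x')\ge F^*-2\Delta$. Lemma 2 therefore applies at every iterate within distance $\Delta$ of $x'$. If all iterates stay there, the total decrease is at least $K\mu_\Delta\ge\Delta^2/4$. If not, then $\|x''-x^*\|\le\|x'-x^*\|$ and $\|x''-x'\|>\Delta$, and the parallelogram identity gives (6).

Summing (6) contradicts $\|x^*\|\le1$, so some step is successful. There are at most $2(4/\Delta^2+1)\le10/\Delta^2$ stages. Since $\Delta^2/(4\mu_\Delta)\ge1$, each has $K\le\Delta^2/(2\mu_\Delta)$ steps. The total is at most $5/\mu_\Delta$. $\square$

## 4. A Lower Bound for Methods with Few Stages

Let $f$ be linear and $\operatorname{Fix}T=\{z\}$. A call to $T$ at $y$ can be made useless in two ways. One is to return a residual longer than $\delta$, which uses about $\delta^2$ of the available $\|z\|^2$. The other is to keep $f(Ty)$ above $F^*+\varepsilon$. As (4) suggests, this draws the iterates toward $z$, so it cannot continue indefinitely.

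We use the second way at most calls. On a sparse set of calls we use the first way and let the objective fall below its optimal value, which restores the distance to $z$. The next lemma does this restoration for an arbitrary coefficient matrix. Its random choice of the sparse set is in the spirit of the $\varepsilon$-net arguments of Haussler and Welzl [13].

**Lemma 3.** *Let $K\ge1$, $L\ge\log_2(4K)$, $0<\theta\le1$ and $b\in\mathbb R^K$. Let $M\in\mathbb R^{K\times K}$ be lower triangular with $0<M_{kk}\le1$. There exist a Euclidean space, a unit vector $e$ and vectors $q_1,\dots,q_K$ in it, and a set $E\subset\{1,\dots,K\}$ with $|E|\le48\theta L^2K$, such that the vectors*
$$Y_k:=b_ke-\sum_{j\le k}M_{kj}q_j$$
*satisfy:*

*(i) $\langle q_k,Y_k\rangle=0$ for all $k$;*

*(ii) $|\langle e,Y_k\rangle|\le\theta\|q_k\|$ for all $k\notin E$;*

*(iii) $\|Y_k\|\ge\theta|b_k|$ for all $k$.*

**Proof.** If $48\theta L^2>1$, take every $q_k=0$ and $E=\{1,\dots,K\}$. Otherwise put $p:=24\theta L$. Then $pL\le1/2$, and $\theta\le1/192$ because $L\ge2$.

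*Step 1: a random construction.* Form a binary tree of intervals with root $\{1,\dots,K\}$. Each non-singleton interval is split into two consecutive intervals whose sizes differ by at most one. The root has depth $0$, and all depths are at most $L$.

Mark each non-singleton interval independently with probability $p$, and let $E$ be the union of the marked intervals. The expectation of $|E|$ is at most $pLK$, so
$$\mathbb P\big(|E|>48\theta L^2K\big)\le\tfrac12. \tag{7}$$

Fix a unit vector $e\in\ell^2$; only finitely many dimensions will be used. Call a vector or subspace *new* if it is orthogonal to $e$ and to all vectors and subspaces chosen before it. We process the root recursively, as follows.

To process a singleton $\{k\}$, choose a new unit vector $\nu_k$ and set
$$q_k:=\lambda_k(e+\sqrt\theta\,\nu_k),\qquad \lambda_k:=\frac{b_k-\sum_{j<k}M_{kj}\langle e,q_j\rangle}{(1+\theta)M_{kk}}.$$
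Then $\langle e,Y_k\rangle=\theta M_{kk}\lambda_k$ and $\langle\nu_k,Y_k\rangle=-\sqrt\theta M_{kk}\lambda_k$. Thus (i) and (ii) hold for $k$ at this moment.

To process a non-singleton $I$, process its left child, then its right child, and then examine the mark of $I$. If $I$ is marked, choose a linear isometry $U_I$ from the span of everything chosen so far onto a new subspace, and replace
$$q_j\ \text{ by }\ \tfrac12(q_j+U_Iq_j)\qquad\text{for all }j\in I. \tag{8}$$

This operation preserves (i). Indices to the left of $I$ are unaffected. For $k\in I$, write the old $Y_k$ as $P-Q$, where $Q:=\sum_{j\in I}M_{kj}q_j$. The new inner product is
$$\tfrac14\langle q_k+U_Iq_k,\ 2P-Q-U_IQ\rangle=\tfrac12\langle q_k,P-Q\rangle=0.$$

If $k\notin E$, then $q_1,\dots,q_k$ never change after $\{k\}$ is processed. Hence (i) and (ii) hold at the end, for every choice of marks.

*Step 2: what failure of (iii) implies.* Fix $k$ with $b_k\ne0$ and put $d:=\theta|b_k|$. For a tree interval $I$, define
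$$\Psi(I):=\sum_{j\in I}M_{kj}\langle e,q_j\rangle.$$
This is evaluated just before the mark of $I$ is examined or, for a singleton, just after it is processed. Call $I$ *large* if $|\Psi(I)|\ge2d$. Whether $I$ is large depends only on marks examined earlier.

A tree interval $J\subset I$ is *exposed in $I$* if no tree interval $J'$ with $J\subsetneq J'\subset I$ is marked. We say that $I$ is *hit* if some large marked interval is exposed in $I$. Let $c(I)$ be the number of large non-singleton intervals exposed in $I$. In the rest of this step, "exposed" refers to the root.

We claim that
$$\|Y_k\|<d\quad\Longrightarrow\quad\text{the root is not hit and }c(\text{root})\ge\frac1{8\theta}. \tag{9}$$

Every $q_j$ is a combination of $e$, $\nu_j$, and vectors in the ranges of the maps $U_I$ with $j\in I$. Consequently, $\langle U_Ie,Y_k\rangle=-\Psi(I)/2$ for each exposed marked $I$. Likewise, $\langle\nu_j,Y_k\rangle=-\sqrt\theta\,\Psi(\{j\})$ for each exposed singleton $\{j\}$. These directions and $e$ are orthonormal, so
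$$\|Y_k\|^2\ge\langle e,Y_k\rangle^2+\frac14\sum_{I\text{ exposed, marked}}\Psi(I)^2+\theta\sum_{\{j\}\text{ exposed}}\Psi(\{j\})^2. \tag{10}$$

Suppose that $\|Y_k\|<d$. By (10), the root is not hit. Starting from the root, repeatedly replace each large non-singleton interval by its children. By induction, every interval encountered is exposed and every interval replaced is unmarked. We end with a partition into at most $c(\text{root})+1$ exposed intervals, each of which is a singleton or is not large.

An exposed interval $I$ contributes $\Psi(I)$ or $\Psi(I)/2$ to the final value of
$$\sum_jM_{kj}\langle e,q_j\rangle=b_k-\langle e,Y_k\rangle.$$
By (10), the large singletons contribute at most $\sum\Psi(\{j\})^2/(2d)\le d/(2\theta)$ in absolute value. Therefore
$$\frac d\theta=|b_k|\le d+2d\big(c(\text{root})+1\big)+\frac d{2\theta}.$$
It follows that $c(\text{root})\ge1/(4\theta)-3/2\ge1/(8\theta)$, which proves (9).

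*Step 3: failure is unlikely.* Define the nonnegative random variables
$$Z(I):=\begin{cases}p\cdot\operatorname{depth}(I),&\text{if $I$ is hit},\\ (1+p/2)^{c(I)},&\text{otherwise}.\end{cases}$$
We show by induction that $Z(I)$ has conditional expectation at most $1$, given the marks examined before the processing of $I$ begins. For singletons, $Z(I)=1$.

Let $I$ have children $I_1,I_2$, and put $\beta:=p\cdot\operatorname{depth}(I)$, so that $\beta+p\le1/2$. Define $Z':=\beta+p$ if a child is hit, and $Z':=Z(I_1)Z(I_2)$ otherwise. If $I_1$ is hit, then $Z'=Z(I_1)$. If it is not, then $Z(I_1)\ge1$ and so $Z'\le Z(I_1)Z(I_2)$. Applying the induction hypothesis to $I_2$ and then to $I_1$ shows that $Z'$ has conditional expectation at most $1$.

Now condition on everything before the mark of $I$, and average over that mark. There are three cases.

- If a child is hit, the mean of $Z(I)$ is at most $(1-p)\beta+p\le Z'$.
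- If no child is hit and $I$ is not large, the mean is $(1-p)Z'+p\le Z'$, since $Z'\ge1$.
- If no child is hit and $I$ is large, the mean is $(1-p)(1+p/2)Z'+p\beta\le(1-p/2)Z'+p/2\le Z'$.

This completes the induction. By (9), Markov's inequality and $\ln(1+p/2)\ge p/3$,
$$\mathbb P\big(\|Y_k\|<\theta|b_k|\big)\le(1+p/2)^{-1/(8\theta)}\le\exp(-L)\le\frac1{4K}.$$
A union bound over $k$, together with (7), shows that all the conclusions hold with probability at least $1/4$. $\square$

We next answer all calls of one stage. The vector $g$ will be the gradient of the objective, $r_k$ the residual of the $k$th call, and $z$ this stage's part of the fixed point.

**Lemma 4.** *Let $\omega>0$, $\varepsilon,\delta\le\omega/24$, $K\ge1$, $L\ge\log_2(4K)$ and $t\in\mathbb R^K$. Let $H\in\mathbb R^{K\times K}$ be lower triangular with unit diagonal. In some Euclidean space there exist linearly independent vectors $g,r_1,\dots,r_K$ with $\|g\|=1$, and a vector $z\perp g$, such that, with*
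$$v_k:=t_kg-\sum_{j\le k}H_{kj}r_j,$$
*the following hold:*

*(i) $\langle r_k,v_k-z\rangle\ge0$ for all $k$;*

*(ii) for every $k$, either $\|r_k\|>\delta$ or $\langle g,v_k\rangle>\varepsilon$;*

*(iii) $\|z\|^2\le\omega^2+1176\,\varepsilon\delta^2L^2K/\omega$.*

**Proof.** Put
$$a:=\frac t{\sqrt2},\qquad\tau:=3\varepsilon,\qquad\zeta:=\frac{4\tau}{\omega^2},\qquad\theta:=\frac{8\tau}\omega\le1.$$
Define recursively
$$\sigma_k:=\max\Big\{0,\ \tau-a_k-\sum_{j<k}H_{kj}\sigma_j\Big\},$$
and let $\ell:=a+H\sigma$. Then
$$\sigma_k\ge0,\qquad\ell_k\ge\tau,\qquad\sigma_k(\ell_k-\tau)=0. \tag{11}$$

Let $D:=\operatorname{diag}(\sigma)$ and define
$$W:=(\mathrm{Id}+\zeta HD)^{-1},\qquad M:=WH,\qquad\pi:=W\mathbf1,\qquad b:=Wa.$$
The matrix $M$ is lower triangular, with $M_{kk}=1/(1+\zeta\sigma_k)\in(0,1]$. The identity $W+\zeta MD=\mathrm{Id}$ gives $M\sigma=(\mathbf1-\pi)/\zeta$. By (11), $D(\ell-\tau\mathbf1)=0$, so $W$ fixes $\ell-\tau\mathbf1$. Applying $W$ to $a=\ell-H\sigma$, we find
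$$b=(\ell-\tau\mathbf1)+\tau\pi-\frac{\mathbf1-\pi}\zeta. \tag{12}$$

Apply Lemma 3 to $M,b,\theta,L$. It provides a space $\mathcal E$, vectors $e,q_k,Y_k$, and a set $E$. Adjoin orthonormal vectors $e',w_0,w_1,\dots,w_K$ orthogonal to $\mathcal E$. Let $\xi_k:=\delta\sqrt{1+\theta}$ for $k\in E$ and $\xi_k:=\delta\sqrt\theta$ otherwise. Define
$$g:=\frac{e+e'}{\sqrt2},\qquad z:=-\omega w_0-\sum_{k=1}^K\xi_kw_k,$$
$$r_k:=-\sigma_ke'+\zeta\omega\sigma_k\pi_kw_0+(q_k+\zeta\sigma_kY_k)+\xi_kw_k.$$
Then $z\perp g$. The components along $w_1,\dots,w_K$ show that $g,r_1,\dots,r_K$ are linearly independent.

Letting matrices act on the index $k$, we have
$$(\mathrm{Id}+\zeta HD)\pi=\mathbf1,\qquad(\mathrm{Id}+\zeta HD)Y=ae-Hq.$$
Hence $v_k-z$ has component $\ell_k$ along $e'$, component $\omega\pi_k$ along $w_0$, component $Y_k$ in $\mathcal E$, and component $0$ along $w_k$.

(i) By (11) and Lemma 3(i),
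$$\langle r_k,v_k-z\rangle=\sigma_k\big(-\tau+\zeta\omega^2\pi_k^2+\zeta\|Y_k\|^2\big). \tag{13}$$
This is nonnegative if $\sigma_k=0$ or $|\pi_k|\ge1/2$. In the remaining case $\ell_k=\tau$. Since $\tau\le\omega/8$, identity (12) then gives
$$|b_k|\ge\frac1{2\zeta}-\frac\tau2=\frac{\omega^2}{8\tau}-\frac\tau2\ge\frac{\omega^2}{16\tau}.$$
Lemma 3(iii) yields $\|Y_k\|\ge\omega/2$, and (13) is again nonnegative.

(ii) Suppose that $\|r_k\|\le\delta$. Then $k\notin E$, because $\|r_k\|\ge\xi_k$. Since $q_k\perp Y_k$, we also have $\|q_k\|\le\|q_k+\zeta\sigma_kY_k\|\le\delta$. Lemma 3(ii) and $\theta\delta\le\varepsilon$ give
$$\langle g,v_k\rangle=\frac{\ell_k+\langle e,Y_k\rangle}{\sqrt2}\ge\frac{\tau-\theta\delta}{\sqrt2}\ge\sqrt2\,\varepsilon.$$

(iii) We have $\|z\|^2=\omega^2+\delta^2(|E|+\theta K)\le\omega^2+49\theta\delta^2L^2K$, and $\theta=24\varepsilon/\omega$. $\square$

We now join the stages by placing them in orthogonal subspaces. This is the resisting oracle technique of [7]. We may assume that a method respects its limits on stages and calls whatever answers it receives, since it can be stopped before it exceeds them.

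**Theorem 2.** *Let $m,N\ge1$ and $n\ge3N+3$, and suppose that*
$$\varepsilon,\delta\le\frac1{34\sqrt m},\qquad N\log_2^2(4N)\le\frac1{4000\,\varepsilon\delta^2\sqrt m}.$$
*Fix a unit vector $g\in\mathbb R^n$, and let $f=\langle g,\cdot\rangle$, $h=0$ and $A=S=\mathrm{Id}$. For every $m$-stage method making at most $N$ calls to $T$, there exist a $C^\infty$ cutter $T$ and a ball $X$ such that these data form an instance of Problem 1 with $F^*=0$, and*
$$\|Ty-y\|>\delta\quad\text{or}\quad f(Ty)>F^*+\varepsilon \tag{14}$$
*holds at every point $y$ where the method calls $T$, and at the second component of its output.*

**Proof.** Put $\omega:=1/\sqrt{2m}$ and $L:=\log_2(4N)$. Then $\varepsilon,\delta\le\omega/24$. We simulate the method. Calls to $f'$ return $g$, calls to $h'$ return $0$, and calls to $S$ and $P_X$ return their arguments. Function values are reported truthfully.

Consider stage $i$. Write the answer to each call of $T$ as its argument minus a residual that is still to be chosen. By Definition 1, each argument is then a formal expression consisting of a known vector and a known scalar combination of the earlier residuals of this stage.

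Go through these calls in order. If an expression is identical to an earlier one, or is a constant vector at which $T$ was called in an earlier stage, reuse the earlier answer and discard the call. The remaining calls have arguments
$$u_k=c_k-\sum_{j<k}H_{kj}r_j,\qquad k=1,\dots,K_i,$$
where the vectors $c_k$ and the scalars $H_{kj}$ are known at the start of the stage. Stages with $K_i=0$ need no further attention.

Set $H_{kk}:=1$ and $t_k:=\langle g,c_k\rangle$, and apply Lemma 4. Denote its vector $z$ by $z_i$. Let $V$ be the span of $g$, of all vectors $c_k$ from this and earlier stages, and of the subspaces $V_{i'}$ chosen for $i'<i$. The vectors supplied by Lemma 4 span a space of dimension at most $K_i+2$. Embed that space isometrically in $\mathbb R^n$ so that its unit vector $g$ becomes the given $g$, and the orthogonal complement of $g$ becomes a subspace $V_i\perp V$. Each stage uses at most $2K_i+1\le3K_i$ dimensions, so at most $3N+1$ are used in all.

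Answer $Tu_k:=u_k-r_k$. The residuals of this stage are linearly independent modulo $V$. Thus the points $u_k$ differ from one another, and from the points of earlier stages, which lie in $V$.

Let $(\hat x,\hat y)$ be the output. Choose a unit vector $w$ orthogonal to $\hat y$ and to all the subspaces above, and put
$$z:=\sum_iz_i+2\delta w.$$
Then $z\perp g$, and Lemma 4(iii) gives
$$\|z\|^2\le\frac12+1176\sqrt{2m}\,\varepsilon\delta^2L^2N+4\delta^2\le0.5+0.416+0.004<1.$$

For a retained call of stage $i$, the residual $r_k$ lies in $\mathbb Rg\oplus V_i$. The projection of $u_k-r_k-z$ onto this subspace is $v_k-z_i$. Lemma 4(i) therefore gives $\langle r_k,u_k-r_k-z\rangle\ge0$, and Lemma 4(ii) gives (14) with $F^*=0$.

If $\hat y$ is not among the points where $T$ was called, assign to it the residual $\hat y-z$. This satisfies the hypothesis of Fact 2. Its norm is at least $2\delta$, so (14) holds at $\hat y$ as well.

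Fact 2 now provides a smooth cutter with these values and $\operatorname{Fix}T=\{z\}$. Let $X$ be a closed ball centered at $0$ that contains $z$ and the finitely many arguments of $P_X$. On this instance the method receives exactly the simulated answers. The only feasible point is $z$, so $F^*=\langle g,z\rangle=0$. $\square$

**Remark 2.** The objective and the optimal value in Theorem 2 are fixed in advance and may be disclosed to the method. The theorem also applies to the larger class of quasi-nonexpansive operators $T$ admitted in [1].

**Remark 3.** If $\delta\le\varepsilon$, then $\|Ty-y\|\le\delta$ and $f(y)\le F^*+\varepsilon$ imply $f(Ty)\le F^*+2\varepsilon$. In this range, Theorem 2 with $2\varepsilon$ in place of $\varepsilon$ also covers the criterion that evaluates $f$ at $y$ itself.

## 5. The Trade-off between Calls and Stages

The first two terms of (2) come from the classical construction of [7]. We include it for completeness.

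**Lemma 5.** *For every $m$, we have $N_m(\varepsilon,\delta)\ge\max\{\varepsilon^{-2},\delta^{-2}\}-1$.*

**Proof.** Let a method make at most $N$ calls, and put $K:=N+1$. Take $h=0$, $A=S=\mathrm{Id}$, $n\ge2K$, and a ball $X$ large enough to be inactive. Treat the second component of the output as a last call to the oracle being constructed. At the $k$th distinct argument $u_k$ of that oracle, choose a unit vector $w_k$ orthogonal to $u_1,\dots,u_k,w_1,\dots,w_{k-1}$. At the end put $z:=-K^{-1/2}\sum_jw_j$, so that $\|z\|\le1$.

If $K<\delta^{-2}$, take $f=0$ and answer $Tu_k:=u_k-K^{-1/2}w_k$. Fact 2 applies with this $z$, and every residual exceeds $\delta$.

If $K<\varepsilon^{-2}$, take $T=\mathrm{Id}$, choose $\eta>0$ with $K\eta<K^{-1/2}-\varepsilon$, and let
$$f(x):=\max\Big\{-K^{-1/2},\ \max_j\big(\langle w_j,x\rangle-j\eta\big)\Big\}.$$
The terms with $j>k$ are inactive at $u_k$, so the answers can be given as the calls arrive. We have $F^*=f(z)=-K^{-1/2}$, whereas $f(u_k)\ge-K\eta>F^*+\varepsilon$ for every $k$. $\square$

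**Theorem 3.** *There are absolute constants $c,C>0$ such that (2) holds for all integers $m\ge1$ and all $\varepsilon,\delta\in(0,1/2]$.*

**Proof.** For the upper bound with $m<10$, use Theorem 1(i) and the output rule of Algorithm 1. For $m\ge10$, use Theorem 1(ii) with $\Delta:=\max\{\delta,\sqrt{10/m}\}$. There are at most $m$ stages, and
$$\frac{\Delta}{\varepsilon\delta^2}\le\frac1{\varepsilon\delta}+\sqrt{10}\,B\le\frac1{\varepsilon^2}+\frac1{\delta^2}+\sqrt{10}\,B.$$

For the lower bound, write $N:=N_m(\varepsilon,\delta)$. Lemma 5 gives $N\ge\frac38(\varepsilon^{-2}+\delta^{-2})$. If $\max\{\varepsilon,\delta\}>1/(34\sqrt m)$, then
$$B<\frac{34\max\{\varepsilon,\delta\}}{\varepsilon\delta^2}\le34\left(\frac1{\varepsilon^2}+\frac1{\delta^2}\right),$$
and nothing more is needed. Otherwise, Theorem 2 gives $N\log_2^2(4N)>B/4000$. Hence either $N\ge B$ or $N>B/(4000\log_2^2(4B))$. $\square$

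Taking $\delta=\varepsilon$ gives the following consequence.

**Corollary 1.** *For Problem 1 with $\delta=\varepsilon\le1/2$, there are absolute constants $c,C>0$ such that:*

*(i) FSSM with a suitable constant step size and selection of the best pair needs at most $C\varepsilon^{-3}$ calls. Every one-stage method needs at least $c\,\varepsilon^{-3}/\log^2(1/\varepsilon)$ calls in the worst case.*

*(ii) If $N_m(\varepsilon,\varepsilon)\le\kappa\varepsilon^{-2}$, then $m\ge c\,\varepsilon^{-2}/\big(\kappa^2\log^4(1/\varepsilon)\big)$. Conversely, $N_m(\varepsilon,\varepsilon)\le C\varepsilon^{-2}$ whenever $m\ge\varepsilon^{-2}$.*

In particular, a polylogarithmic number of adaptive restarts or step size revisions cannot lower the exponent $3$.

## 6. Conclusions

We determined, up to a squared logarithm, how many oracle calls a deterministic method with $m$ stages needs for Lipschitz convex minimization over split cutter constraints. With prescribed scalar coefficients, FSSM is already nearly optimal. Choosing the coefficients $m$ times reduces the mixed term by a factor of about $\sqrt m$, and Algorithm 1 attains this reduction.

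The hard instances use a dimension proportional to the number of calls, a bounding set large enough to be inactive, and a cutter that need not be nonexpansive. The lower bound does not address randomized methods, general matrix coefficients, or bounding sets whose diameter is comparable to the initial distance. We also leave open whether the logarithmic factor can be removed.
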